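\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\V}{\mathbb V}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rmd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\bPhi}{\overline\Phi}
\newcommand{\tR}{\widetilde R}
\newcommand{\gE}{\gamma_{\mathrm E}}

\begin{document}
\title{The Variational Gap of Importance Weighted Bounds in High Dimensions:\\ Expansions Valid for Every Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The VR-IWAE bound is a lower bound on the marginal log-likelihood that is built from $N$ importance weights and includes the IWAE bound. Daudel, Benton, Shi and Doucet described its gap in dimension $d$ when the log weight is a sum of i.i.d.\ terms and $\log N=o(d^{1/3})$, with a remainder that diverges with $d$. In this paper, we give an explicit approximation of the gap that is valid for all $N\geq2$ at once. When the log weight is a sum of independent non-lattice terms, its additive error tends to zero uniformly in $N$ under third moment conditions, and is $O(d^{-1/2})$ under fourth moment and Cram\'er conditions. We also find the exact sample size from which the classical $1/N$ expansion becomes accurate. Lastly, we remove the independence assumption: for a Gaussian encoder and any smooth, strongly log-concave posterior whose ELBO gap is at least linear in $d$, the same formula is correct up to a constant that depends on neither $N$ nor $d$.
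\end{abstract}

\section{Introduction}

Importance weighting is a standard way of tightening the Evidence Lower BOund (ELBO). Averaging $N$ weights inside the logarithm gives the Importance Weighted Auto-Encoder (IWAE) bound \citep{burda}. Raising the weights to a power $1-\alpha$ gives the VR-IWAE bound \citep{li,daudel}, which increases with $N$ towards the Variational R\'enyi (VR) bound. How much is gained from $N$ samples depends strongly on the latent dimension $d$.

\citet{daudel} quantified this gain at the two ends of the range of $N$. For fixed $d$, the distance to the VR bound decays like $1/N$. For large $d$, they showed that the bound stays close to the ELBO in relative terms, provided that the weights are exactly log-normal and $\log N=o(d)$, or that the log weights are i.i.d.\ sums and $\log N=o(d^{1/3})$. They asked whether this behavior persists in other models. In between the two ends, limit laws for the sum of the weights are known for i.i.d.\ sums along sequences $N\sim e^{cd}$ \citep{cranston,kabluchko}.

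Our aim is to (i) compute the gap over the whole range of $N$ with a vanishing error and (ii) treat posteriors that have no product structure. The paper is organized as follows.
\begin{itemize}
\item In Section~\ref{sec:back}, we fix the notation and recall the results that we improve on.
\item In Section~\ref{sec:main}, we define an explicit approximation of the gap and prove that its error vanishes uniformly in $N$ for sums of independent terms (Theorem~\ref{thm:main}). We then obtain an equivalent of the distance to the VR bound when this distance is small, which identifies the range of validity of the $1/N$ expansion (Theorem~\ref{thm:second}). Finally, we show that the approximation has a bounded error for strongly log-concave posteriors (Theorem~\ref{thm:lc}).
\item In Section~\ref{sec:related}, we compare these results with earlier work. All proofs are deferred to the appendix.
\end{itemize}

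\section{Background}\label{sec:back}

Fix an observation $x$, a model $p_\theta(x,z)$ with $z\in\mathbb R^d$, and an encoder $q_\phi(z|x)$. We abbreviate the posterior $p_\theta(\cdot|x)$ to $p$ and the encoder to $q$, and we assume the following throughout.
\begin{itemize}
\item[(A1)] We have $0<p_\theta(x)<\infty$, and $p$ and $q$ are positive on the same set.
\end{itemize}
Let $L=\log(p(Z)/q(Z))$ with $Z\sim q$ be the log relative weight, and let $L_1,\dots,L_N$ be independent copies of $L$. Fix $\alpha\in[0,1)$ and set $\beta=1-\alpha$. The \emph{variational gap}, that is the VR-IWAE bound minus $\log p_\theta(x)$, is
\[
\Delta_N=\frac1\beta\,\E\log\Big(\frac1N\sum_{i=1}^Ne^{\beta L_i}\Big).
\]
All our results are expressed through the function
\[
K(t)=\log\E\, e^{tL},
\]
which is finite on $[0,1]$ and vanishes at $0$ and $1$. Write $\PP_t$, $\E_t$, $\V_t$ for probability, expectation and variance when $Z$ has the tempered density $q_t\propto q^{1-t}p^t$. Then
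\[
K'(t)=\E_tL,\qquad B_t^2:=K''(t)=\V_t(L),\qquad H(t):=tK'(t)-K(t)=\KL(q_t\|q).
\]
The gap of the ELBO is $K'(0)=-\KL(q\|p)$ and the gap of the VR bound is $K(\beta)/\beta$. By \citet[Proposition 1]{daudel},
\begin{equation}\label{eq:mono}
K'(0)\leq\Delta_N\leq\Delta_{N+1}\leq K(\beta)/\beta\leq0 .
\end{equation}
For fixed $d$ and under moment conditions, their Theorem 3, which extends a result of \citet{domke}, gives
\begin{equation}\label{eq:old1}
\frac{K(\beta)}\beta-\Delta_N=\frac{\gamma_\alpha^2}{2N}+o\Big(\frac1N\Big),\qquad\gamma_\alpha^2=\frac{e^{K(2\beta)-2K(\beta)}-1}{\beta}.
\end{equation}
Their Theorem 6 assumes that $L$ is a sum of $d$ i.i.d.\ absolutely continuous variables satisfying Bernstein's condition. It states that, as $N,d\to\infty$ with $\log N=o(d^{1/3})$,
\begin{equation}\label{eq:old2}
\Delta_N=K'(0)+B_0\sqrt{2\log N}+O\Big(\frac{\sqrt d\,\log\log N}{\sqrt{\log N}}\Big).
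\end{equation}
In this range of $N$, the remainder in \eqref{eq:old2} is always of larger order than $d^{1/3}$.

\section{Theoretical study of the variational gap}\label{sec:main}

\subsection{An explicit approximation}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and set $\bPhi=1-\Phi$. Let $R=\bPhi/\varphi$ be Mills' ratio and $\tR(x)=xR(x)$. We denote Euler's constant by $\gE$ and the maximum of $N$ independent standard normal variables by $M_N$. Set
\[
s=\sqrt{2\log N},\qquad\varsigma=\frac{K'''(0)}{6K''(0)},\qquad J(t)=\Gamma\Big(2-\frac t\beta\Big)\,\beta B_t\,R\big((\beta-t)B_t\big),\qquad y_1=\frac{\log N-H(\beta)}{\beta B_\beta}.
\]
The function $H$ increases from $H(0)=0$. If $2\leq N\leq e^{H(\beta)}$, let $t\in(0,\beta]$ solve $H(t)=\log N$ and define
\begin{equation}\label{eq:F1}
F_N=K'(t)-\frac{\log N+\gE}{\beta}+\frac1t\Big[s\,(\E M_N-s)+\log\frac{s\,J(t)}{tB_t}\Big]+\varsigma\,\E(M_N-s)^2 .
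\end{equation}
If $N>e^{H(\beta)}$, define
\begin{equation}\label{eq:F2}
F_N=\frac{K(\beta)+\log\Phi(y_1)}{\beta}.
\end{equation}
The model enters $F_N$ only through $K$, since the two moments of $M_N$ depend on $N$ alone.

\subsection{Behavior of the gap when the log weight is a sum of independent terms}\label{sec:indep}

The following assumptions involve a fixed number $T>0$.
\begin{itemize}
\item[(A2)] We have $L=X_1+\dots+X_d$, where the $X_j$ are independent, their laws may depend on $j$ and $d$, and:
\begin{itemize}
\item[(a)] the variables $|X_j|^3(1+e^{TX_j})$, $1\leq j\leq d<\infty$, are uniformly integrable;
\item[(b)] for all $0<\delta<A<\infty$, $\ \limsup_{d\to\infty}\sup_{\delta\leq u<A}d^{-1}\sum_{j}|\E e^{iuX_j}|^2<1$.
\end{itemize}
\item[(A3)] In addition, $\sup_{j,d}\E[X_j^4(1+e^{TX_j})]<\infty$ and (b) holds with $A=\infty$.
\end{itemize}
Suppose for instance that the $X_j$ share a fixed law, so that $\E e^{X_1}=1$. Then (A2) holds for every $T<1$ as soon as $X_1$ is non-lattice and $\E|X_1|^3<\infty$. It holds for $T=1$ if the third moment is also finite under the posterior. The hypotheses behind \eqref{eq:old2} imply both (A2) and (A3) for every $T<1$.

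\begin{thm}[Uniform expansion of the gap]\label{thm:main}
Let $\alpha\in[0,1)$ and assume \emph{(A2)} with $T=\beta$. Then
\[
\lim_{d\to\infty}\ \sup_{N\geq2}|\Delta_N-F_N|=0 .
\]
Under \emph{(A3)}, the supremum is $O(d^{-1/2})$. If the assumptions hold only for some $T\in(0,\beta)$, the same conclusions hold for the supremum over $2\leq N\leq e^{H(T)}$.
\end{thm}

The proof is deferred to Appendix~\ref{app:main}. Since $H(T)$ is of order $d$, even the last statement covers exponentially large $N$. The formula simplifies in each regime.

\begin{coro}\label{cor}
Assume \emph{(A2)} with $T=\beta$ and let $N,d\to\infty$.
\begin{enumerate}
\item If $\log N=o(d)$, in which case any $T>0$ suffices, then
\[
\Delta_N=K'(0)+B_0\,\E M_N+\Big(2\varsigma-\frac1\beta+o(1)\Big)\log N .
\]
\item If the solution of $H(t)=\log N$ stays in a compact subset of $(0,\beta)$, then
\[
\Delta_N=K'(t)-\frac{\log N}\beta+\frac1t\log\frac{\Gamma(1-t/\beta)}{tB_t\sqrt{2\pi}}+\gE\Big(\frac1t-\frac1\beta\Big)+o(1).
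\]
\item If $y_1$ is bounded below, then $\Delta_N=\beta^{-1}\big(K(\beta)+\log\Phi(y_1)\big)+o(1)$.
\end{enumerate}
\end{coro}

The first assertion shows how far \eqref{eq:old2} extends. It holds whenever $\log N=O(d^{1/3}(\log d)^{2/3})$. For i.i.d.\ terms with $2\varsigma\neq1/\beta$, it holds for no other sequence with $\log N=o(d)$, because the term in $\log N$ then exceeds the remainder. The third assertion and \eqref{eq:mono} show that the distance to the VR bound tends to zero if and only if $y_1\to+\infty$.

\subsection{Behavior of the gap close to the VR bound}\label{sec:second}

When $y_1\to+\infty$, the distance
\[
\mathcal E_N=K(\beta)/\beta-\Delta_N
\]
is small, and a relative error is more informative than an additive one. A second threshold then appears, whose position is measured by
\[
y_2=\frac{\log N-\beta K'(2\beta)+K(\beta)}{\beta B_{2\beta}}.
\]

\begin{thm}[Range of validity of the $1/N$ expansion]\label{thm:second}
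Let $\alpha\in[0,1)$ and assume \emph{(A2)} with $T=2\beta$. Then
\begin{equation}\label{eq:sec1}
\lim_{d\to\infty}\ \sup_{N\geq1}\Big|\frac{\mathcal E_N}{\gamma_\alpha^2/(2N)}-\Phi(y_2)\Big|=0 .
\end{equation}
Furthermore, let $d\to\infty$ with $y_1\to+\infty$ and $y_2<0$, and let $t\in(\beta,2\beta)$ solve $\beta K'(t)-K(\beta)=\log N$. Then
\begin{equation}\label{eq:sec2}
\mathcal E_N=(1+o(1))\,\sqrt{\frac\pi2}\ \frac{\tR\big((t-\beta)B_t\big)\,\tR\big((2\beta-t)B_t\big)}{\beta\,tB_t\,|\sin(\pi t/\beta)|}\ Ne^{-H(t)} .
\end{equation}
\end{thm}

The proof is deferred to Appendix~\ref{app:second}. By \eqref{eq:sec1}, the leading term of \eqref{eq:old1} is asymptotically correct if and only if $y_2\to+\infty$.

\begin{ex}\label{ex}
Consider the linear Gaussian model of \citet[Examples 2 and 4]{daudel}, in which $p=\mathcal N(\mu_p,\frac12I_d)$ and $q=\mathcal N(\mu_q,\frac23I_d)$. Set $\nu=\|\mu_p-\mu_q\|/\sqrt d$. After a rotation, $L$ is a sum of $d$ independent copies of
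\[
X=\tfrac12\log\tfrac43-\nu^2+2\nu Y-\tfrac14Y^2,\qquad Y\sim\mathcal N(0,\tfrac23).
\]
This variable is bounded above and satisfies $|\E e^{iuX}|\leq(1+u^2/9)^{-1/4}$. Hence \emph{(A2)} and \emph{(A3)} hold for every $T$ whenever $\nu$ stays bounded, whereas \eqref{eq:old2} was verified there for $\nu=0$. A Gaussian integral gives
\[
K(t)=\frac d2\Big[t\log\frac43+\log\frac3{3+t}\Big]-\frac{3t(1-t)}{3+t}\,d\nu^2 .
\]
Take $\nu=0$ and $\alpha=0$. The IWAE bound becomes tight at $\log N=K'(1)\approx0.0188\,d$. The term $\gamma_0^2/(2N)$ becomes small only at $\log N=K(2)\approx0.0323\,d$, and it describes the gap only from $\log N=K'(2)\approx0.0438\,d$ onwards.
\end{ex}

\subsection{Beyond the independence assumption}\label{sec:lc}

Most posteriors do not factorize. We now replace (A2) by a geometric condition that involves a constant $\kappa\geq1$.
\begin{itemize}
\item[(A4)] The encoder $q$ is Gaussian with invertible covariance $\Sigma$, the function $\log p$ is $C^2$ on $\mathbb R^d$, and
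\[
\kappa^{-1}\Sigma^{-1}\preceq-\nabla^2\log p\preceq\kappa\,\Sigma^{-1},\qquad\KL(q\|p)\geq d/\kappa .
\]
\end{itemize}
The last inequality asks for an ELBO gap that is at least linear in $d$, as it is in \eqref{eq:old2}. The Hessian condition holds, for example, in Bayesian logistic regression with a standard Gaussian prior when the design matrix, $\Sigma$ and $\Sigma^{-1}$ have bounded operator norms.

\begin{thm}[Strongly log-concave posteriors]\label{thm:lc}
Let $\alpha\in[0,1)$ and assume \emph{(A4)}. There is a constant $C$, depending only on $\kappa$ and $\alpha$, such that
\[
|\Delta_N-F_N|\leq C\qquad\text{for all }d\geq1\text{ and all }N\geq2 .
\]
Consequently, with the same uniformity, $\Delta_N=K(\beta)/\beta+O(1)$ if $N>e^{H(\beta)}$, and otherwise
\begin{equation}\label{eq:lc}
\Delta_N=K'(t)-\frac1\beta\log\Big(N\Big(\beta-t+\frac1{B_t}\Big)\Big)+\frac st\,(\E M_N-s)+O(1),\qquad H(t)=\log N .
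\end{equation}
\end{thm}

The proof is deferred to Appendix~\ref{app:lc}. As $N$ varies, $\Delta_N$ sweeps an interval whose length is at least of order $d$. Theorem~\ref{thm:lc} locates it within a constant, whatever the dependence between the coordinates.

\section{Related work}\label{sec:related}

\textbf{Importance weighted bounds.} Theorem~\ref{thm:main} improves on \citet[Theorem 6]{daudel} in the range of $N$, in the size of the remainder and in the assumptions. Theorem~\ref{thm:lc} answers, for the gap and for a nonparametric class of posteriors, their question about other models. \citet{roueff} later studied the gradient estimators, including in a collapse regime, which we do not consider. Weight collapse itself was analyzed by \citet{bengtsson}. That $\log N\approx H(\beta)$ is the critical sample size is an instance of the Kullback--Leibler criterion of \citet{cd}.

\medskip\noindent\textbf{Random energy models.} For log-normal weights, $\Delta_N$ is an affine function of the mean free energy of the random energy model. Its finite-size corrections in both phases were calculated in the physics literature \citep{derrida,cook,dm}, and such calculations were applied to the bias of free energy estimators by \citet{palassini}. We do not claim the log-normal instances of our formulas as new. Rigorous limit laws for sums of random exponentials are due to \citet{bovier} and \citet{benarous}.

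The closest results are those of \citet{khorunzhiy}, \citet{cranston} and \citet{kabluchko} on sums of products of i.i.d.\ variables. Kabluchko assumes that all positive exponential moments are finite and that $N\sim e^{cd}$ for a fixed $c>0$. He obtains stable or normal limits for the sum of the weights, as well as a factor $1/2$ in the law of large numbers at the critical point. The constants in the second assertion of Corollary~\ref{cor}, and in the third one at $y_1=0$, are those that these limit laws suggest. Theorem~\ref{thm:main} controls the expected logarithm itself, with a rate, for non-identical terms, and uniformly from $N=2$ through the critical window. The threshold in \eqref{eq:sec1} is strictly smaller than the threshold $H(2\beta)$ for asymptotic normality, so it is not visible in those limit laws. A similar change of regime occurs in soft covering, where \citet{yassaee} determined the order of magnitude of a different functional. We know of no earlier counterpart of Theorem~\ref{thm:lc}.

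\medskip\noindent\textbf{Proof techniques.} We turn the gap into an expected maximum with the Gumbel-max identity \citep[see][]{hazan}, and we estimate tails by exponential tilting as in \citet{bahadur}. The quantile approximation $Q$ of Appendix~\ref{app:prelim} is modeled on the modified signed root of \citet{bn}. The integral representation of the logarithm in Appendix~\ref{app:second} is the usual starting point for the random energy model. For Theorem~\ref{thm:lc}, we use the Gaussian Stein kernel behind second order Poincar\'e inequalities \citep{chatterjee} and a variant of the density formula of \citet{nv}. The point there is to build the kernel under $q$ and to control it under each $q_t$.

\section{Conclusion}

We showed that the variational gap of the VR-IWAE bound is determined at every sample size by the cumulant generating function of the log weight. The error vanishes for sums of independent terms, and it is bounded for strongly log-concave posteriors. Lattice log weights are not covered, and we do not claim that the error vanishes under (A4). Finding conditions under which it does is a natural next step.

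\appendix

\section{Preliminary results}\label{app:prelim}

The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\alpha$ and on the constants in the assumptions, but never on $N$, $d$ or $t$. We write
\begin{gather*}
S_t=\frac{L-K'(t)}{B_t},\qquad\lambda_t=\frac{K'''(t)}{B_t^3},\qquad\Phi_t(z)=\Phi(z)-\frac{\lambda_t}6(z^2-1)\varphi(z),\\
r_t=\sqrt{2H(t)},\qquad a_t=tB_t,\qquad b_t=(\beta-t)B_t .
\end{gather*}
Since $H'(t)=tK''(t)$, an integration by parts gives
\begin{equation}\label{eq:m}
m(t):=\frac1t\Big(1-\frac{r_t^2}{a_t^2}\Big)=\frac1{K''(t)}\int_0^1u^2K'''(tu)\,\rmd u,\qquad m(0)=2\varsigma .
\end{equation}
The formula $R(x)=\int_0^\infty e^{-xu-u^2/2}\rmd u$ shows that $R'<0$ and $\tR=1+R'$. For $x\geq-1$, it also gives $R(x)\asymp(2+x)^{-1}$ and $|R^{(k)}(x)|\lesssim(2+x)^{-k-1}$. We will often use the identity
\[
\int_\zeta^\infty e^{-a(z-\zeta)}\varphi(z)\,\rmd z=\varphi(\zeta)R(a+\zeta).
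\]

\subsection{The gap as an expected maximum}

Let $G$ be independent of $L$ with $\PP(G\leq u)=\exp(-e^{-u})$, and let $V_1,\dots,V_N$ be independent copies of $V=L+G/\beta$. Given $L_1,\dots,L_N$, the variable $\beta\max_iV_i-\log\sum_ie^{\beta L_i}$ has the law of $G$. Hence
\begin{equation}\label{eq:gumbel}
\Delta_N=\E\max_iV_i-\frac{\log N+\gE}\beta .
\end{equation}
For $0<t\leq\beta$, set $h_t(u)=e^{-tu}(1-\exp(-e^{\beta u}))$. This function is log-concave with values in $[0,1]$, so its total variation is at most $2$. For $t<\beta$, its integral is $\Gamma(1-t/\beta)/t$. A change of measure gives
\begin{equation}\label{eq:tilt}
\PP(V>K'(t)+y)=e^{-H(t)-ty}\,k_t(y),\qquad k_t(y):=\E_t\,h_t(B_tS_t-y)\leq1 .
\end{equation}
Since $V$ has a positive density, the relation $\PP(V>U(r))=\bPhi(r)$ defines an increasing function $U$, and $\max_iV_i$ has the law of $U(M_N)$. We will compare $U(r_t)$ and $k_t(y)$ with
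\[
Q(t)=K'(t)+\frac1t\log\frac{r_t\,\Gamma(1-t/\beta)}{a_t}\qquad\text{and}\qquad k_t^0=\frac{J(t)}{a_t\sqrt{2\pi}}=\frac{\beta\,\Gamma(2-t/\beta)}{t\sqrt{2\pi}}R(b_t).
\]

\subsection{Two lemmas on maxima}

We use the elementary inequality
\begin{equation}\label{eq:elem}
0\leq e^{-x}-(1-x/N)^N\leq x^2e^{-x}/N,\qquad0\leq x\leq N .
\end{equation}

\begin{lem}\label{lem:max}
Let $Y,Y_1,\dots,Y_N$ be i.i.d.\ with $N\geq2$, let $\Lambda\geq e$, and set $k(u)=Ne^u\,\PP(Y>u)$. Assume that $k(u)\asymp1$ and $|k(u)-1|\leq\delta(1+|u|)$ for $|u|\leq\log\Lambda$. Assume also that $k(u)\lesssim\sqrt\Lambda$ for $u>\log\Lambda$, and that $\E|Y|\lesssim\Lambda$. Then
\[
\E\max_iY_i=\gE+O(\delta+N^{-1}+\Lambda^{-1/2}).
\]
\end{lem}

\begin{proof}
It suffices to bound $\int|\PP(Y\leq u)^N-\exp(-e^{-u})|\,\rmd u$. On $|u|\leq\log\Lambda$, by \eqref{eq:elem} and the mean value theorem, the integrand is
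\[
\lesssim\big(e^{-2u}/N+\delta(1+|u|)e^{-u}\big)\exp(-ce^{-u})
\]
for some $c>0$. On $u>\log\Lambda$, it is $\lesssim\sqrt\Lambda\,e^{-u}$. The integral over $u<-\log\Lambda$ is at most $\PP(Y\leq-\log\Lambda)^{N-1}\E|Y|+e^{-\Lambda}\lesssim\Lambda e^{-c\Lambda}$.
\end{proof}

\begin{lem}\label{lem:normal}
For $N\geq2$ and $k\in\{2,3\}$, we have $\E|M_N-s|^k\lesssim s^{-k/2}$. Moreover,
\[
s(\E M_N-s)=\gE-\log(s\sqrt{2\pi})+O(1/s).
\]
\end{lem}

\begin{proof}
We may assume that $N$ is large. The variable $s(M_N-s)+\log(s\sqrt{2\pi})$ converges in law to $G$, and all its absolute moments converge \citep{pickands}. This gives the first claim. For the second one, apply Lemma~\ref{lem:max} with $\Lambda=s^2$ to $Y=s(S-s)+\log(s\sqrt{2\pi})$, where $S$ is standard normal. With $\omega=(u-\log(s\sqrt{2\pi}))/s$, we have $k(u)=sR(s+\omega)e^{-\omega^2/2}$. This is $1+O(1/s)$ for $|u|\leq\log\Lambda$, and at most $1$ for $u>\log\Lambda$.
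\end{proof}

\subsection{From tail estimates to the gap}

The next proposition is shared by the proofs of Theorems~\ref{thm:main} and \ref{thm:lc}.

\begin{prop}\label{prop:core}
Fix $0<T\leq\beta$ and $0<t_0\leq T/2$. Let $D$ be sufficiently large and $D^{-1/2}\leq\varepsilon\leq1$. Assume that $K\in C^3[0,T]$ and that the following conditions hold.
\begin{itemize}
\item[\emph{(C1)}] We have $|K'(0)|\lesssim D$. On $[0,T]$, $K''\asymp D$, $|m|\lesssim1$ and $|m(t)-m(t')|\lesssim\varepsilon(1+\sqrt D\,|t-t'|)$.
\item[\emph{(C2)}] $\sup_z|\PP(S_0\leq z)-\Phi_0(z)|\lesssim\varepsilon/\sqrt D$.
\item[\emph{(C3)}] $|U(r_t)-Q(t)|\lesssim\varepsilon$ whenever $t\leq t_0$ and $r_t\geq1$.
\item[\emph{(C4)}] For $t\in[t_0/2,T]$ and $|y|\leq D^{1/4}$, we have $k_t(y)\asymp k_t^0$ and
\[
\Big|\frac{k_t(y)}{k_t^0}-1\Big|\lesssim\varepsilon+\frac{|y|}{\sqrt D\,(1+b_t)} .
\]
\end{itemize}
Then $|\Delta_N-F_N|\lesssim\varepsilon$ for all $2\leq N\leq e^{H(T)}$.
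\end{prop}

\begin{proof}
Let $t$ solve $H(t)=\log N$, so that $r_t=s>1$, and write $M=M_N$. By (C1), $r_u\asymp a_u\asymp u\sqrt D$ and $\rmd r_u/\rmd u=uK''(u)/r_u\asymp\sqrt D$. In particular $t\gtrsim D^{-1/2}$.

\medskip\noindent\textbf{Case $t\geq t_0/2$.} Here $k_t^0\asymp(1+b_t)^{-1}\gtrsim D^{-1/2}$. Apply Lemma~\ref{lem:max} with $\Lambda=D$ to $Y=t(V-K'(t))-\log k_t^0$. By \eqref{eq:tilt}, $k(u)=k_t(y)/k_t^0\lesssim\sqrt D$, where $y=(u+\log k_t^0)/t$. Since $|\log k_t^0|\lesssim\log(2+b_t)$, condition (C4) allows us to take $\delta\lesssim\varepsilon$. As $N$ is exponentially large in $D$, \eqref{eq:gumbel} gives
\begin{equation}\label{eq:large}
\Delta_N=K'(t)-\frac{\log N+\gE}\beta+\frac{\gE+\log k_t^0}t+O(\varepsilon).
\end{equation}
By Lemma~\ref{lem:normal} and $s\asymp\sqrt D$, the right-hand side is $F_N+O(\varepsilon)$.

\medskip\noindent\textbf{Case $t<t_0/2$.} Set
\[
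P(r)=Q(t)+\frac st(r-s)+\varsigma(r-s)^2 .
\]
We have $J(t)=\Gamma(1-t/\beta)\tR(b_t)$ and $t^{-1}|\log\tR(b_t)|\lesssim1/(tD)\lesssim\varepsilon$. By \eqref{eq:gumbel}, it is therefore enough to prove that $\E[U(M)-P(M)]=O(\varepsilon)$. We split this expectation at $1$ and at $\bar r=r_{t_0}$.

\emph{Step 1: the range $1<M\leq\bar r$.} View $Q(u)$ as a function of $r=r_u\in[0,\bar r]$, and write it as $Q_0(r)+Q_1(r)$ with
\[
Q_0(r)=K'(u),\qquad Q_1(r)=\frac{\log(1-u\,m(u))}{2u}+\frac{\log\Gamma(1-u/\beta)}u .
\]
Differentiation gives $Q_0'(r)=r/u$ and $Q_0''(r)=m(u)$, so that $|Q_0''(r)-2\varsigma|\lesssim\varepsilon(1+r)$. Since $1-u\,m(u)\asymp1$, $Q_1$ is a smooth function of $(u,m(u))$ on a fixed compact set. Thus $|Q_1(r)-Q_1(s)|\lesssim\varepsilon(1+|r-s|)$. Taylor's formula at $s$ then yields
\begin{equation}\label{eq:taylor}
|Q_0(r)+Q_1(r)-P(r)|\lesssim\varepsilon\big(1+s(r-s)^2+|r-s|^3\big),\qquad0\leq r\leq\bar r .
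\end{equation}
By (C3) and Lemma~\ref{lem:normal}, this range contributes $O(\varepsilon)$.

\emph{Step 2: the range $M\leq1$.} Set $\mu=\E V=K'(0)+\gE/\beta$ and $F(z)=\PP(V\leq\mu+B_0z)$. The variable $(G-\gE)/(\beta B_0)$ is centered with variance $O(1/D)$. Conditioning on it and expanding $\Phi_0$ to second order, we deduce from (C2) that $\sup|F-\Phi_0|\lesssim\varepsilon/\sqrt D$. Since $\Phi_0(1)=\Phi(1)$ and $\Phi_0'\asymp1$ near $1$, it follows that $U(1)=\mu+B_0+O(\varepsilon)$.

For $z\leq1$, Chebyshev's inequality shows that $F$, $|\Phi_0|$ and $\Phi$ are all at most $\bar F(z)=\min(0.9,C/z^2)$. Hence
\[
\big|F^N-\Phi^N-N\Phi^{N-1}(\Phi_0-\Phi)\big|\lesssim N^2\,0.9^{N-2}\Big(\frac{\varepsilon}{\sqrt D}\bar F+(\Phi_0-\Phi)^2\Big),
\]
and the integral of the right-hand side is $O(\varepsilon/\sqrt D)$. Using $\lambda_0/6=\varsigma/B_0$, we obtain
\[
\E\big(U(1)-U(M)\big)_+=B_0\int_{-\infty}^1F^N\rmd z+O(\varepsilon)=B_0\,\E(1-M)_+-\varsigma\,\E[M^2-1;M\leq1]+O(\varepsilon).
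\]
In other words, $\E[U(M)-P_0(M);M\leq1]=O(\varepsilon)$, where $P_0(r)=\mu+B_0r+\varsigma(r^2-1)$.

The function $P_0-P$ is affine. Since $P_0(0)=Q_0(0)+Q_1(0)$, its value at $0$ is $O(\varepsilon s^3)$ by \eqref{eq:taylor}. Its slope is $-\int_0^s(Q_0''-2\varsigma)=O(\varepsilon s^2)$. As $\E[1+|M|;M\leq1]\lesssim N\,0.9^N\lesssim s^{-3}$, this range contributes $O(\varepsilon)$.

\emph{Step 3: the range $M>\bar r$.} Markov's inequality and $K(t_0)\leq0$ give $\bPhi(r)\leq\Gamma(1-t_0/\beta)e^{-t_0U(r)}$. Moreover, $U(r)\geq U(1)\geq-CD$. Since $\bar r^2\asymp D$, we get $|U(r)|+|P(r)|\lesssim r^2$ for $r\geq\bar r$. The density of $M$ is at most $N\varphi$, so this range contributes $\lesssim\bar r\,e^{H(t_0/2)-H(t_0)}$, which is exponentially small in $D$.
\end{proof}

\section{Deferred proofs of Section~\ref{sec:indep}}\label{app:main}

\subsection{A uniform Edgeworth expansion}

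The following lemma is Esseen's classical expansion. We check that it is uniform over the tilts.

\begin{lem}\label{lem:edge}
Assume \emph{(A2)} and let $d$ be large. On $[0,T]$, we have $K''\asymp d$, $|K'|+|K'''|\lesssim d$ and $|K'''(t)-K'''(t')|\leq d\,\omega(|t-t'|)$, where $\omega$ is bounded, does not depend on $d$ and satisfies $\omega(0+)=0$. Furthermore,
\begin{equation}\label{eq:edge}
\sup_{t\in[0,T]}\sup_z|\PP_t(S_t\leq z)-\Phi_t(z)|=o(d^{-1/2}).
\end{equation}
Under \emph{(A3)}, $\omega(x)\lesssim x$ and the left-hand side of \eqref{eq:edge} is $O(1/d)$.
\end{lem}

\begin{proof}
By (a) and Jensen's inequality, $\E e^{tX_j}\asymp1$. The functions $t\mapsto\E[X_j^ke^{tX_j}]$, $k\leq3$, are uniformly bounded and equicontinuous, and they are uniformly Lipschitz under (A3). This gives all the bounds on $K$ except $K''\gtrsim d$.

Under $\PP_t$ the $X_j$ remain independent. Let $\chi_{j,t}$ be their characteristic functions. We have $1-|\chi_{j,t}(u)|^2=\E_t[1-\cos u(X_j-X_j')]$, where $X_j'$ is an independent copy of $X_j$. Restricting to $|X_j|,|X_j'|\leq n$ yields
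\[
1-|\chi_{j,t}(u)|^2\geq c_n\big(1-|\chi_{j,0}(u)|^2-4\,\PP(|X_j|>n)\big)
\]
with $c_n>0$. For $n$ large, (b) thus gives $\sum_j(1-|\chi_{j,t}(u)|^2)\geq cd$ on $\delta\leq|u|<A$, where $c=c(\delta,A)>0$. Taking $u=1$ and using $1-\cos x\leq x^2/2$, we get $K''\gtrsim d$. We also get $|\E_te^{iuL}|\leq e^{-cd/2}$ on $\delta\leq|u|<A$.

The $|X_j|^3$ are uniformly integrable under the laws $\PP_t$. For $|u|\leq\delta$ with $\delta$ small, after enlarging $\omega$, Taylor's formula therefore gives
\[
\log\E_te^{iu(L-K'(t))}=-\tfrac12B_t^2u^2+\tfrac16K'''(t)(iu)^3+O\big(d|u|^3\omega(|u|)\big).
\]
For $|v|\leq\delta B_t$, it follows that
\[
\epsilon(v):=\Big|\E_te^{ivS_t}-e^{-v^2/2}\Big(1+\frac{\lambda_t}6(iv)^3\Big)\Big|\lesssim\Big(\frac{|v|^3\omega(|v|/B_t)}{\sqrt d}+\frac{v^6}d\Big)e^{-v^2/4}.
\]
The smoothing inequality \citep[Section XVI.3]{feller} bounds the supremum over $z$ in \eqref{eq:edge} by a constant times $\int_{|v|<AB_t}\epsilon(v)|v|^{-1}\rmd v+1/(AB_t)$. Under (A2), let $d\to\infty$ and then $A\to\infty$. Under (A3), take $A=\sqrt d$.
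\end{proof}

We can therefore choose $\varepsilon=\varepsilon_d\geq d^{-1/2}$ with $\varepsilon_d\to0$ such that $\omega(x)\lesssim\varepsilon(1+x\sqrt d)$ and such that the error in \eqref{eq:edge} is $O(\varepsilon/\sqrt d)$. Under (A3), we take $\varepsilon=d^{-1/2}$. Integrating by parts, we get for any function $f$ with total variation $O(1)$,
\begin{equation}\label{eq:BV}
\E_tf(S_t)=\int f(z)\Big(1+\frac{\lambda_t}6(z^3-3z)\Big)\varphi(z)\,\rmd z+O(\varepsilon/\sqrt d).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

We apply Proposition~\ref{prop:core} with $D=d$ and $t_0=T/2$. Conditions (C1) and (C2) follow from Lemma~\ref{lem:edge} and \eqref{eq:m}. Below, we drop the index $t$ from $a,b,r,B,\lambda$.

\medskip\noindent\textbf{Proof of (C3).} Let $t\leq t_0$ with $r\geq1$. Then $a\gtrsim1$ and $d^{-1/2}\lesssim t\lesssim\varepsilon a$. By \eqref{eq:m}, $m(t)=\lambda B/3+O(\varepsilon a)$. Since $r=a\sqrt{1-t\,m(t)}$, we deduce that
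\begin{equation}\label{eq:ra}
\frac1t\log\frac ra=-\frac{\lambda B}6+O(\varepsilon a),\qquad r-a=-\frac{\lambda a^2}6+O(\varepsilon ta^2).
\end{equation}
These two quantities are also $O(1)$ and $O(ta)$ respectively.

Let $G_t$ be independent of $L$, with the law of $G/\beta$ tilted by $e^{tG/\beta}$. Its mean is the derivative of $\log\Gamma(1-t/\beta)$, which equals $t^{-1}\log\Gamma(1-t/\beta)+O(t)$. Its variance is $O(1)$. Moreover,
\[
h_t(x)=\Gamma(1-t/\beta)\,\E\big[e^{-t(x+G_t)};x+G_t>0\big].
\]
As in Step 2 of Proposition~\ref{prop:core}, \eqref{eq:BV} remains true for $S'=S_t+(G_t-\E G_t)/B$. For $|u|\leq1$, \eqref{eq:tilt} now gives
\begin{equation}\label{eq:ratio}
\frac{\PP(V>Q(t)+u)}{\bPhi(r)}=e^{-tu}\,\frac{a\,\Xi}{\tR(r)},\qquad\Xi=\sqrt{2\pi}\,\E_t\big[e^{-a(S'-\zeta)};S'>\zeta\big],
\end{equation}
where $B\zeta=u+t^{-1}\log(r/a)+O(t)$. In particular, $\zeta=O(d^{-1/2})$ and, by \eqref{eq:ra}, $\zeta+\lambda/6=u/B+O(\varepsilon a/\sqrt d)$.

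Integration by parts gives
\[
\sqrt{2\pi}\int_0^\infty e^{-az}\varphi'(z)\,\rmd z=R'(a),\qquad\sqrt{2\pi}\int_0^\infty e^{-az}(z^3-3z)\varphi(z)\,\rmd z=-1-a^2R'(a),
\]
and the last expression equals $R'(a)-a\tR'(a)$. We apply \eqref{eq:BV} and expand to first order in $\zeta$. Since $|R'(a)|\lesssim a^{-2}$, we find
\begin{align*}
a\,\Xi&=\tR(a)+aR'(a)\Big(\zeta+\frac\lambda6\Big)-\frac{\lambda a^2}6\tR'(a)+O(\varepsilon t)\\
&=\tR(a)-\frac{\lambda a^2}6\tR'(a)+tuR'(a)+O(\varepsilon t).
\end{align*}
On the other hand, $|\tR'(x)|\lesssim x^{-3}$ and $|\tR''(x)|\lesssim x^{-4}$, so \eqref{eq:ra} gives $\tR(r)=\tR(a)-\lambda a^2\tR'(a)/6+O(\varepsilon t)$. The skewness terms cancel. As $\tR(r)\asymp1$, the ratio in \eqref{eq:ratio} equals
\[
e^{-tu}\big(1+tuR'(a)/\tR(r)+O(\varepsilon t)\big).
\]
Recall that $R'<0$. For a large constant $C$ and $d$ large, this ratio is thus smaller than $1$ at $u=C\varepsilon$ and larger than $1$ at $u=-C\varepsilon$. This proves (C3).

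\medskip\noindent\textbf{Proof of (C4).} Let $t\in[t_0/2,T]$, $|y|\leq d^{1/4}$ and $\zeta=y/B$. Write
\[
h_t(u)=e^{(\beta-t)u}\one_{u<0}+\tilde h(u).
\]
Then $|\tilde h(u)|\leq e^{-t_0|u|/2}$, and $c_t=\int\tilde h$ satisfies $1+(\beta-t)c_t=\beta\,\Gamma(2-t/\beta)/t$. We apply \eqref{eq:BV} to $h_t(Bz-y)$. The term in $\lambda$ is $\lesssim d^{-1/2}\min(1,B^{-1}\int h_t)\lesssim d^{-1/2}R(b)$. Since $R(b)\gtrsim d^{-1/2}$, we obtain
\[
k_t(y)=\varphi(\zeta)R(b-\zeta)+\frac{c_t\,\varphi(0)}B+O(\varepsilon R(b)).
\]
Furthermore, $k_t^0=\varphi(0)\big(R(b)+c_t\tR(b)/B\big)$ and $1-\tR(b)\lesssim R(b)$. Condition (C4) now follows from
\[
\varphi(\zeta)R(b-\zeta)=\varphi(0)R(b)\Big(1+O\Big(\zeta^2+\frac{|\zeta|}{1+b}\Big)\Big).
\]
This proves the theorem for $N\leq e^{H(T)}$.

\medskip\noindent\textbf{The case $T=\beta$ and $N>e^{H(\beta)}$.} The same decomposition at $t=\beta$ gives $k_\beta(y)=\Phi(y/B_\beta)+O(d^{-1/2})$, uniformly in $y\in\mathbb R$. Apply Lemma~\ref{lem:max} with $\Lambda=d+\log N$ to
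\[
Y=\beta V-K(\beta)-\log N-\log\Phi(y_1).
\]
By \eqref{eq:tilt},
\[
k(u)=\frac1{\Phi(y_1)}\,k_\beta\Big(B_\beta y_1+\frac{u+\log\Phi(y_1)}\beta\Big)=1+O\Big(\frac{1+|u|}{\sqrt d}\Big),\qquad k(u)\leq2 .
\]
Since $\log\Lambda\leq\log(Cd)+y_1$, the argument of $k_\beta$ exceeds $-B_\beta$ when $|u|\leq\log\Lambda$, so $k(u)\asymp1$ there. Hence $\E\max_iY_i=\gE+O(d^{-1/2})$, and \eqref{eq:gumbel} gives $\Delta_N=F_N+O(d^{-1/2})$. \qed

\subsection{Proof of Corollary~\ref{cor}}

1. Here $t\to0$ and $F_N=K'(t)+(s/t)(\E M_N-s)-\beta^{-1}\log N+O(1)$. By Lemma~\ref{lem:edge}, $m=2\varsigma+o(1)$ uniformly on $[0,t]$. Since $Q_0''=m$, we get $K'(t)=K'(0)+B_0s+(\varsigma+o(1))s^2$ and $s/t=B_0+O(s)$. We conclude with $s(\E M_N-s)=o(s^2)$.

2. Use Lemma~\ref{lem:normal} and $J(t)=\Gamma(1-t/\beta)(1+O(1/d))$ in \eqref{eq:F1}.

3. Only bounded values $y_1\leq0$ need to be considered. Then $\beta-t=O(d^{-1/2})$, and $H'(t)=tK''(t)$ gives $b_t=-y_1+o(1)$. Therefore
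\[
\beta K'(t)-H(t)=K(t)+(\beta-t)K'(t)=K(\beta)-y_1^2/2+o(1),\qquad k_t^0=\varphi(0)R(-y_1)+o(1).
\]
Insert these in \eqref{eq:large} and use $\varphi(y_1)R(-y_1)=\Phi(y_1)$. \qed

\section{Deferred proof of Section~\ref{sec:second}}\label{app:second}

Set $W=e^{\beta L-K(\beta)}$, which has mean $1$, and $\psi(x)=x-\log(1+x)$.

\begin{lem}\label{lem:one}
Under the assumptions of Theorem~\ref{thm:second}, if $d\to\infty$ and $y_1\to+\infty$, then $\beta\mathcal E_N\sim N\,\E\psi(W/N)$.
\end{lem}

\begin{proof}
Let $g(v)=N\,\E[e^{-vW/N}-1+vW/N]$ and $\delta=\E_\beta\min(1,W/N)$. Then
\[
0\leq g(v)\leq v\,\E_\beta\min(1,vW/N)\leq\delta v(1+v).
\]
We have $W/N=\exp(\beta B_\beta(S_\beta-y_1))$ and $\PP_\beta(S_\beta>y_1/2)\leq4/y_1^2$. Hence $\delta\to0$, and eventually $g(v)\leq v/2$ for all $v\leq v_0:=\frac14\exp(\beta B_\beta y_1/2)$. The identity $-\log x=\int_0^\infty(e^{-vx}-e^{-v})\,\rmd v/v$ gives
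\[
\beta\mathcal E_N=\int_0^\infty\Big[\Big(1-\frac{v-g(v)}N\Big)^N-e^{-v}\Big]\frac{\rmd v}v,\qquad N\,\E\psi(W/N)=\int_0^\infty e^{-v}g(v)\frac{\rmd v}v .
\]
By \eqref{eq:elem}, the bracket equals $e^{-v}g(v)+O\big((g(v)^2+v^2/N)e^{-v/2}\big)$ on $[0,v_0]$. On $[v_0,\infty)$, its first term is $(\E e^{-vW/N})^N\leq e^{-v_0/4}\,\E e^{-vW/N}$. The contribution of $[v_0,\infty)$ to either integral is thus
\[
\lesssim e^{-v_0/4}\big(1+\E\log_+(N/W)\big)\lesssim e^{-v_0/4}(d+\log N)\lesssim1/N,
\]
because $d+\log N\lesssim d(1+y_1)=o(v_0)$. Consequently,
\[
\beta\mathcal E_N=N\,\E\psi(W/N)+O(\delta^2+1/N).
\]
The main term is of order $\delta$, since $\psi(x)\asymp\min(x,x^2)$. Lastly, $N\delta=\E_\beta\min(N,W)\to\infty$, because $\log W=H(\beta)+\beta B_\beta S_\beta$ and $H(\beta)\asymp d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
To prove \eqref{eq:sec1}, take any sequence $N=N_d$. Passing to a subsequence, we may assume that $y_1$ is bounded above or tends to $+\infty$. Note that $\beta\gamma_\alpha^2\sim\E W^2$.

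Suppose that $y_1$ is bounded above, so that $\log N\leq H(\beta)+O(\sqrt d)$. By \eqref{eq:mono}, $\mathcal E_N\lesssim d$. Since
\[
\log\E W^2-H(\beta)=K(2\beta)-K(\beta)-\beta K'(\beta)\gtrsim d\qquad\text{and}\qquad K'(2\beta)-K'(\beta)\gtrsim d,
\]
both terms in \eqref{eq:sec1} tend to zero.

Suppose now that $y_1\to+\infty$. We have $W/N=\exp(\beta B_{2\beta}(S_{2\beta}-y_2))$ and
\[
N\,\E\psi(W/N)=\frac{\E W^2}N\,\E_{2\beta}\Big[\frac{\psi(W/N)}{(W/N)^2}\Big].
\]
The function $\psi(x)/x^2$ is bounded, with limits $1/2$ at $0$ and $0$ at infinity. By \eqref{eq:edge}, the last expectation is $\Phi(y_2)/2+o(1)$. Lemma~\ref{lem:one} then gives \eqref{eq:sec1}.

We turn to \eqref{eq:sec2}. The choice of $t$ gives $W/N=e^{\beta B_tS_t}$, so that
\[
N\,\E\psi(W/N)=Ne^{-H(t)}\,\E_tf(B_tS_t),\qquad f(u)=e^{-tu}\psi(e^{\beta u}).
\]
Substituting $x=e^{\beta u}$ and integrating by parts, we find
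\[
I:=\int f=\frac1t\int_0^\infty\frac{x^{1-t/\beta}}{1+x}\,\rmd x=\frac\pi{t\,|\sin(\pi t/\beta)|}.
\]
Write $f(u)=e^{-(t-\beta)u}\one_{u\geq0}+\frac12e^{(2\beta-t)u}\one_{u<0}+\tilde f(u)$. Away from $0$, both $\tilde f$ and $\tilde f'$ are $O(e^{-\beta|u|/2})$. With $b'=(t-\beta)B_t$ and $b''=(2\beta-t)B_t$, \eqref{eq:BV} yields
\begin{equation}\label{eq:twopoles}
\sqrt{2\pi}\,\E_tf(B_tS_t)=R(b')+\tfrac12R(b'')+B_t^{-1}{\textstyle\int}\tilde f+o\big(R(b')+R(b'')\big).
\end{equation}
We claim that this is equivalent to $I\,\tR(b')\tR(b'')/B_t$. We may assume that $t$ converges. If the limit lies in $(\beta,2\beta)$, both expressions are equivalent to $I/B_t$, since $R(x)\sim1/x$. If the limit is $\beta$, then $B_tR(b')\to\infty$ and $(t-\beta)I\to1$, so both are equivalent to $R(b')$. If the limit is $2\beta$, both are likewise equivalent to $R(b'')/2$. The claim and Lemma~\ref{lem:one} give \eqref{eq:sec2}.
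\end{proof}

\section{Deferred proof of Section~\ref{sec:lc}}\label{app:lc}

An affine change of variables leaves the law of $L$ unchanged, so we may assume that $q=\mathcal N(0,I_d)$. Viewing $L$ as a function on $\mathbb R^d$, we then have $\|\nabla^2L\|_{\mathrm{op}}\leq\kappa$ and $-\nabla^2\log q_t\succeq\kappa^{-1}I_d$ for $t\in[0,1]$. In particular, $K$ is smooth on a neighborhood of $[0,1]$, and the Poincar\'e inequality
\begin{equation}\label{eq:poinc}
\V_t(f)\leq\kappa\,\E_t|\nabla f|^2
\end{equation}
holds \citep{bl}. Write $\|\cdot\|_k$ for the norm of $L^k(q_t)$. Applying \eqref{eq:poinc} to $f$ and to $(f-\E_tf)^2$ also gives $\|f-\E_tf\|_4\lesssim\|\nabla f\|_4$. We will use Proposition~\ref{prop:core} with $\varepsilon=1$, $T=\beta$ and
\[
D=\E_0|\nabla L|^2 .
\]

\subsection{A Stein identity under the tempered laws}

With $Z'\sim\mathcal N(0,I_d)$, define
\[
g(z)=\int_0^1\E\,\nabla L\big(uz+\sqrt{1-u^2}\,Z'\big)\,\rmd u,\qquad\tau=\langle\nabla L,g\rangle,\qquad\bar\tau_t=\E_t\tau .
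\]
The Gaussian covariance identity \citep[see][]{chatterjee} states that $\E_0[(L-K'(0))F(L)]=\E_0[\tau F'(L)]$ for every $C^1$ function $F$ with bounded derivative. Since $q_t$ has all moments, it extends by truncation to $F(x)=e^{tx}f(x)$, where $f$ is $C^1$ with bounded derivative. This gives
\begin{equation}\label{eq:stein}
\E_t\big[(L-K'(0)-t\tau)f(L)\big]=\E_t[\tau f'(L)].
\end{equation}

\begin{lem}\label{lem:mom}
We have $D\gtrsim d$. For $t\in[0,1]$ and $f\in\{L,\tau,|\nabla L|^2\}$, we have $\|f-\E_tf\|_4\lesssim\sqrt D$. Moreover, $\E_t|\nabla L|^2\asymp\bar\tau_t\asymp K''(t)\asymp D$ and $K''(t)=\bar\tau_t+O(tD)$. Condition \emph{(C1)} holds with $\varepsilon=1$.
\end{lem}

\begin{proof}
Let $I(t)=\E_t|\nabla L|^2$. By \eqref{eq:poinc}, $K''\leq\kappa I$ and $|I'(t)|=|\Cov_t(|\nabla L|^2,L)|\leq2\kappa^2I(t)$. Hence $I\asymp D$ and
\[
d/\kappa\leq-K'(0)=\int_0^1(1-t)K''(t)\,\rmd t\lesssim D .
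\]
Let $\mathcal A$ be the Ornstein--Uhlenbeck generator. We have
\[
D=-\E_0[(L-K'(0))\mathcal AL],\qquad\E_0(\mathcal AL)^2=D+\E_0\|\nabla^2L\|_{\mathrm{HS}}^2\leq D+\kappa^2d .
\]
The Cauchy--Schwarz inequality thus gives $K''(0)\geq D^2/(D+\kappa^2d)\gtrsim D$.

If $f\geq0$ is $\kappa$-Lipschitz, then $|\partial_t\E_tf|=|\Cov_t(f,L)|\lesssim\sqrt D$, and so $\|f\|_4\lesssim\E_0f+\sqrt D$. This applies to $|\nabla L|$ and to $|g|$, whose means under $q$ are at most $\sqrt D$. Since $|\nabla\tau|\leq\kappa(|\nabla L|+|g|)$, the three bounds in $L^4$ follow.

Taking $f=1$ in \eqref{eq:stein} gives $t\bar\tau_t=K'(t)-K'(0)$, which increases with $t$. Taking $f(x)=x-K'(t)$ gives
\begin{equation}\label{eq:tau}
\bar\tau_t=K''(t)-t\,\Cov_t(\tau,L).
\end{equation}
As $\partial_t\bar\tau_t=\Cov_t(\tau,L)=O(D)$, both $\bar\tau_t$ and $K''(t)$ equal $K''(0)+O(tD)$. Hence $\bar\tau_t\gtrsim D$ for small $t$, and then for all $t\leq1$ because $t\bar\tau_t$ increases. By \eqref{eq:tau}, $\bar\tau_t\lesssim\sqrt D\,B_t$, so $K''(t)\gtrsim D$. Finally,
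\[
a_t^2-r_t^2=2\int_0^tu\,(K''(t)-K''(u))\,\rmd u=O(t^3D).
\]
Thus $|m|\lesssim1$, which completes (C1) when $\varepsilon=1$.
\end{proof}

Define
\[
A_t=\frac{B_t}{\bar\tau_t}\big(L-K'(0)-t\tau\big)=\frac{K''(t)}{\bar\tau_t}S_t-\frac{tB_t}{\bar\tau_t}(\tau-\bar\tau_t),\qquad\rho_t(z)=\E_t[A_t;S_t>z].
\]
The variable $S_t$ need not have a density, but $\rho_t$ can serve as one.

\begin{lem}\label{lem:dens}
Uniformly in $t\in[0,1]$, the following assertions hold.
\begin{enumerate}
\item We have $|\rho_t|\lesssim1$ and, for every measurable $f:\mathbb R\to[0,1]$,
\[
\Big|\E_tf(S_t)-\int f\rho_t\Big|\lesssim D^{-1/2}\big(\E_tf(S_t)\big)^{1/2}.
\]
\item For all $z$, $|\PP_t(S_t\leq z)-\Phi(z)|\lesssim t+D^{-1/2}$ and $|\rho_t(z)-\varphi(z)|\lesssim(t+D^{-1/2})(1+|z|)$.
\item There is $c_0>0$ such that $\rho_t\gtrsim1$ on $[-c_0,c_0]$ when $D$ is large.
\end{enumerate}
\end{lem}

\begin{proof}
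By Lemma~\ref{lem:mom}, $\E_tA_t=0$, $\|A_t\|_4\lesssim1$, $\|A_t-S_t\|_2\lesssim t$ and $\|\tau/\bar\tau_t-1\|_2\lesssim D^{-1/2}$. Identity \eqref{eq:stein} becomes
\begin{equation}\label{eq:stein2}
\E_t[A_tF(S_t)]=\E_t[(\tau/\bar\tau_t)F'(S_t)].
\end{equation}

1. Since $\E_tA_t=0$, we have $|\rho_t(z)|\lesssim\PP_t(|S_t|\geq|z|)^{1/2}\lesssim(1+z^2)^{-1}$. For bounded continuous $f$, apply \eqref{eq:stein2} to a primitive of $f$. Fubini's theorem gives $\int f\rho_t=\E_t[(\tau/\bar\tau_t)f(S_t)]$. This is an equality of finite signed measures, so it holds for all bounded measurable $f$. We conclude by the Cauchy--Schwarz inequality.

2. Let $f$ be $1$-Lipschitz, or continuous with values in $[0,1]$. The equation $F'(z)-zF(z)=f(z)-\int f\varphi$ has a $C^1$ solution with $|F|,|F'|\leq2$ \citep[Lemma 2.4]{cgs}. Then \eqref{eq:stein2} gives $|\E_tf(S_t)-\int f\varphi|\lesssim t+D^{-1/2}$. This extends to indicators of half-lines by bounded convergence. For the second bound, use $\rho_t(z)=\E_t[S_t;S_t>z]+O(t)$ and $x\one_{x>z}=(x-z)_++z\one_{x>z}$.

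3. The variable $S_t$ has mean $0$, variance $1$ and a bounded fourth moment. Its positive and negative parts thus have means $\gtrsim1$. By the Paley--Zygmund inequality, $\PP_t(S_t>c_0)$ and $\PP_t(S_t<-c_0)$ are both at least $c_0$ for some $c_0>0$.

Let $\mathcal I\subset[-c_0,c_0]$ be a closed interval of length $\eta$, and set $\pi_{\mathcal I}=\PP_t(S_t\in\mathcal I)$. Let $f$ be a $C^1$ function that equals $0$ to the left of $\mathcal I$ and $1$ to its right, with $|f'|\leq2/\eta$. By \eqref{eq:poinc} and Lemma~\ref{lem:mom},
\[
c_0^2\leq\V_t(f(S_t))\leq\frac{4\kappa}{\eta^2B_t^2}\,\E_t\big[|\nabla L|^2;S_t\in\mathcal I\big]\lesssim\frac{\pi_{\mathcal I}+D^{-1/2}}{\eta^2}.
\]
Hence $\pi_{\mathcal I}\geq c\eta^2$ once $D$ is large in terms of $\eta$, where $c$ does not depend on $\eta$. The oscillation of $\rho_t$ on $\mathcal I$ is at most $\E_t[|A_t|;S_t\in\mathcal I]\lesssim\pi_{\mathcal I}^{3/4}$. By the first assertion, for every $z\in\mathcal I$,
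\[
\pi_{\mathcal I}\leq\eta\rho_t(z)+C\eta\,\pi_{\mathcal I}^{3/4}+CD^{-1/2}\leq\eta\rho_t(z)+C'\sqrt\eta\,\pi_{\mathcal I}+CD^{-1/2}.
\]
Fix $\eta\leq c_0$ with $C'\sqrt\eta\leq1/2$. Then $\rho_t(z)\geq c\eta/4$ for $D$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lc}}

If $D$ is bounded, then so are $\Delta_N$ and $F_N$, by \eqref{eq:mono} and Lemma~\ref{lem:mom}. We may thus assume that $D$ is large. Condition (C1) is part of Lemma~\ref{lem:mom}. Condition (C2) follows from Lemma~\ref{lem:dens} at $t=0$, since $\lambda_0=6\varsigma/B_0=O(D^{-1/2})$.

\medskip\noindent\textbf{Proof of (C3).} Let $t\leq\beta/2$ with $r_t\geq1$, and let $\zeta=y/B_t\in[-1,1]$. The function $h_t(u)-e^{-tu}\one_{u>0}$ has a bounded $L^1$ norm. Since $t\gtrsim D^{-1/2}$ and $t/a_t=1/B_t$, the first two assertions of Lemma~\ref{lem:dens} give
\[
k_t(y)=\varphi(\zeta)R(a_t+\zeta)+O(D^{-1/2})=\varphi(\zeta)R(a_t+\zeta)(1+O(t)).
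\]
Moreover, $r_t=a_t(1+O(t))$, so $R(a_t)=R(r_t)(1+O(t))$. By \eqref{eq:tilt},
\[
\frac{\PP(V>K'(t)+y)}{\bPhi(r_t)}=\frac{\bPhi(a_t+\zeta)}{\bPhi(a_t)}\,(1+O(t)).
\]
Choose $t_0\leq\beta/2$ so small that the last $O(t)$ is at most $1/2$ in absolute value for $t\leq t_0$. The derivative of $\log\bPhi(a_t+y/B_t)$ in $y$ is $-1/(B_tR(a_t+\zeta))\leq-ct$. The ratio therefore crosses $1$ at some $y=O(1)$, that is $U(r_t)=K'(t)+O(1)$. Since $|m|\lesssim1$, we also have $Q(t)=K'(t)+O(1)$, and (C3) follows.

\medskip\noindent\textbf{Proof of (C4).} With $\varepsilon=1$, we only need to show that $k_t(y)\asymp(1+b_t)^{-1}$ for $t\in[t_0/2,\beta]$ and $|y|\leq D^{1/4}$. Let $f(z)=h_t(B_tz-y)$. We have $\int f\lesssim1/b_t$, $k_t(y)\leq1$ and $D^{-1/2}\lesssim(1+b_t)^{-1}$. The first assertion of Lemma~\ref{lem:dens} thus gives the upper bound.

For the lower bound, note that $h_t(u)\geq\frac12e^{(\beta-t)u}$ for $u\leq0$ and that $|y|/B_t\leq c_0/2$. Hence $\int_{-c_0}^{c_0}f\gtrsim(1+b_t)^{-1}$. Applying the first and third assertions of Lemma~\ref{lem:dens} to $f\one_{[-c_0,c_0]}$, and using the upper bound, we get
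\[
k_t(y)\geq\frac c{1+b_t}-\frac C{\sqrt{D(1+b_t)}}\gtrsim\frac1{1+b_t},
\]
because $1+b_t\lesssim\sqrt D$.

\medskip\noindent\textbf{Conclusion.} Proposition~\ref{prop:core} proves the bound for $N\leq N_*:=\lfloor e^{H(\beta)}\rfloor$. At $N=N_*$, we have $\beta-t\lesssim1/D$, so \eqref{eq:large} gives $\Delta_{N_*}=K(\beta)/\beta+O(1)$. By \eqref{eq:mono}, the same holds for all larger $N$, for which $|\log\Phi(y_1)|\leq\log2$.

It remains to derive \eqref{eq:lc} from \eqref{eq:F1}. The terms $t^{-1}\log(s/(tB_t))$ and $\varsigma\,\E(M_N-s)^2$ are $O(1)$, because $|m|\lesssim1$. For $t\leq\beta/2$, both $t^{-1}\log J(t)$ and $\log(\beta-t+1/B_t)$ are $O(1)$. For $t>\beta/2$, we have $J(t)\asymp(\beta-t+1/B_t)^{-1}$ and $(t^{-1}-\beta^{-1})\log J(t)=O(1)$. \qed

\end{document}
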